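\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\X}{\mathsf{X}}
\newcommand{\F}{\mathsf{F}}
\newcommand{\G}{\mathsf{G}}
\newcommand{\U}{\mathbin{\mathsf{U}}}
\newcommand{\game}{\mathcal{G}}
\newcommand{\types}{\mathcal{T}}
\newcommand{\obs}{\mathit{obs}}
\newcommand{\view}{\mathit{view}}
\newcommand{\addr}{\mathit{addr}}
\newcommand{\src}{\mathit{src}}
\newcommand{\val}{\mathit{val}}
\newcommand{\tp}{\mathit{type}}
\newcommand{\word}{\mathit{word}}
\newcommand{\nxt}{\mathit{succ}}
\newcommand{\probe}{\mathit{probe}}
\newcommand{\first}{\mathit{at}}
\newcommand{\tick}{\mathit{tick}}

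\title{Detecting Unrealizability of Arbitrary LTL Specifications\\ in Weakly Ordered Architectures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A finite counterexample to distributed realizability is a finite set of input sequences on which no implementation meets the specification. Finkbeiner and Tentrup proved that such counterexamples exist for all unrealizable \emph{safety} specifications in weakly ordered architectures, and that this fails for liveness. We show that it still fails if the sequences may react to the outputs. We then remove the restriction to safety by adding one operation: a counterexample may overwrite one of its paths with a copy of another. These \emph{branching counterexamples} are sound in every architecture. In a fixed weakly ordered architecture with $d$ levels of information, every unrealizable LTL formula has a finite-state branching counterexample whose number of paths is $d$-fold exponential in the size of the formula. For every $d$ we give an architecture in which this bound is attained, already by safety formulas. Without copying, the worst-case number of paths for safety formulas is exactly two exponentials higher. The completeness theorem extends to a class of layered systems, which includes several fault models.
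\end{abstract}

\section{Introduction}

When a distributed specification cannot be implemented, the designer would like to see concrete scenarios that show why. Finkbeiner and Tentrup~\cite{FT15} formalized such an explanation as a \emph{finite counterexample}: finitely many input sequences such that every implementation fails on one of them. Their completeness theorem states that, in a weakly ordered architecture, a syntactically safe formula of linear-time temporal logic (LTL) is unrealizable if, and only if, it has a finite counterexample. They also showed that the statement is false for full LTL, and left the search for a class of counterexamples that supports liveness to future work.

A small example shows the difficulty. A process cannot see the request signal $x$. It must eventually keep its output $y$ switched on forever, but it must also have $y$ switched off at least once after the first request. This is impossible, because the request may come arbitrarily late. However, the process passes any test that consists of finitely many input sequences, since each sequence contains at most one first request. It does not even help to let the sequences react to the outputs. What does help is to \emph{reuse} a path. We keep one path without a request, and whenever $y$ is off, we overwrite a second path with a copy of the first and issue a request on the copy. Either $y$ is off infinitely often, or the last copy is never served.

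We call a strategy of this kind a \emph{branching counterexample}. Its \emph{width} is the number of paths it holds at any one time. Branching counterexamples are sound in all architectures, and their existence is decidable for each width. Our main result (Theorem~\ref{thm:complete}) is that they are complete for full LTL in weakly ordered architectures. The theorem holds for a larger class of \emph{layered} systems, and we apply it to several fault models.

We also determine how many paths are needed. Let $\exp_0(n)=n$ and $\exp_{i+1}(n)=2^{\exp_i(n)}$. For weakly ordered architectures with $d$ levels of information, the worst-case number of paths for an unrealizable formula with $n$ distinct subformulas is as follows.
\begin{center}
\begin{tabular}{lll}
\hline
The paths of the counterexample & Safety & Full LTL\\
\hline
are fixed in advance~\cite{FT15} & $\exp_{d+2}(\Theta(n))$ & incomplete~\cite{FT15}\\
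react to the outputs~\cite{FHLST18} & $\exp_{d+2}(\Theta(n))$ & incomplete\\
react and can be copied & $\exp_{d}(\Theta(n))$ & $\exp_{d}(\Theta(n))$\\
\hline
\end{tabular}
\end{center}
The upper bounds hold in every such architecture, with constants that depend on the architecture. The lower bounds hold in one architecture for each $d$.

\paragraph{Related Work.}
Counterexamples with $k$ reactive paths were introduced, and proved sound, by Finkbeiner, Hahn, Lukert, Stenger, and Tentrup~\cite{FHLST18} in the more general setting of HyperLTL. Our definition adds copying to theirs. Realizability in weakly ordered architectures is already known to be decidable by tree automata~\cite{PR90,KV01,FS05}. Our contribution is that a negative answer always has a witness made of boundedly many concrete paths, together with the optimal bound.

The completeness proof merges histories that look alike. This idea appears in the work of Berwanger, Kaiser, and Puchala~\cite{BKP11} for observable objectives. Berwanger, Mathew, and Ramanujam~\cite{BMR16} and, recently, Bollig et al.~\cite{BBFGNS26} treat unobservable objectives by choosing representatives according to a progress measure of a given correct implementation. A counterexample has no such implementation to consult and must choose on the basis of the past alone. For this we use a parity version of the lexicographic comparison of runs known from B\"uchi determinization~\cite{MS95,KW08}. Our use of Rabin's theorem on a tree of bounded components parallels~\cite{BBFGNS26}. Layered systems draw on the shadow players of~\cite{BMB18} and the common-information coordinator of~\cite{NMT13}.

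For word automata, the difference between tracking several runs with and without copying is the difference between width~\cite{KM19} and explorability~\cite{HIK24}. Our lower bounds combine nested counters in the style of~\cite{Sto74,PR79} with a halving argument from population control~\cite{BDGGG19}.

\section{Distributed Realizability}

\paragraph{Systems.}
We use a model that covers both architectures and faults. A \emph{system} has a finite set $P$ of processes, a finite set $\Sigma$ of environment moves, and finite sets $\Omega_p$ of outputs and $B_p$ of observations for each $p\in P$. Let $\Omega=\prod_p\Omega_p$. The system also has a finite set $Z$ of states, an initial state $z_0$, and functions
\[
\delta:Z\times\Omega\times\Sigma\to Z,\qquad \obs_p:Z\times\Omega\times\Sigma\to B_p .
\]
A \emph{history} is a finite word over $\Omega\times\Sigma$, and a \emph{path} is an infinite one. A history $h$ leads to a state $z(h)$ and gives process $p$ a sequence $\view_p(h)\in B_p^*$ of observations, one for each letter.

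An \emph{implementation} consists of functions $f_p:B_p^*\to\Omega_p$. It is \emph{finite-state} if each $f_p$ is computed by a finite Moore machine. Its paths are those in which, after every prefix $h$, each $p$ outputs $f_p(\view_p(h))$. There is one such path for each sequence of environment moves. Two histories of equal length are \emph{compatible} if they are prefixes of paths of a common implementation. Equivalently, whenever a process has the same view after $t$ letters of both, its next output is the same in both.

\paragraph{LTL.}
Formulas use the operators $\X$ (next), $\U$ (until), $\F$ (eventually), and $\G$ (always). Atomic propositions are subsets of $Z\times\Omega\times\Sigma$, and positions start at $0$. An implementation \emph{satisfies} $\varphi$ if all its paths do, and $\varphi$ is \emph{realizable} if such an implementation exists. A formula is a \emph{safety} formula if every violating path has a \emph{bad prefix}, that is, a prefix all of whose extensions violate the formula. The size $|\varphi|$ is the number of distinct subformulas. Throughout, the system is fixed, and constants in $O(\cdot)$ may depend on it.

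\paragraph{Automata.}
An infinite sequence of priorities from a finite set of natural numbers is \emph{accepting} if the least priority that occurs infinitely often is even. We use four standard results.
\begin{enumerate}
\item[(A1)] An LTL formula $\varphi$ has an equivalent nondeterministic B\"uchi automaton with $2^{O(|\varphi|)}$ states~\cite{VW94}.
\item[(A2)] A B\"uchi automaton with $n$ states, over any finite alphabet, can be converted to a deterministic parity automaton with $2^{O(n\log n)}$ states and $O(n)$ priorities~\cite{Pit07}.
\item[(A3)] In a parity game with $m$ positions and $c$ priorities, one player has a positional winning strategy, which can be computed in time $m^{O(c)}$~\cite{EJ91,Zie98}.
\item[(A4)] A nonempty set of finitely labeled trees of bounded degree that is definable in monadic second-order logic contains a tree with only finitely many distinct subtrees~\cite{Rab72}.
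\end{enumerate}
Given $\varphi$, we write $\mathcal B=(Q,q_0,\Delta,F)$ for a B\"uchi automaton over $\Omega\times\Sigma$ that accepts the paths \emph{violating} $\varphi$. By (A1) and a product with $\delta$, we may take $|Q|=2^{O(|\varphi|)}$.

\paragraph{Architectures.}
In an \emph{architecture}, process $p$ reads a set $I_p$ and writes a set $O_p$ of Boolean variables. The sets $O_p$ are disjoint, and the variables written by no process are the environment inputs. This is a system with a single state, in which $\obs_p$ returns the values of $I_p$.

A \emph{route} is a sequence of variables $v_1,\dots,v_r$ such that $v_1$ is an environment input and, for each $i<r$, some process reads $v_i$ and writes $v_{i+1}$. We write $p\sqsupseteq q$ if every route that ends in $I_q$ contains a variable of $I_p$. This relation is a preorder. We call the architecture \emph{weakly ordered} if the preorder is total, and we call its equivalence classes the \emph{levels}. This covers all architectures without information forks~\cite{FS05,FT15}: if $p$ and $q$ are incomparable, then cutting each of the two witnessing routes at its first variable in $I_p\cup I_q$ exhibits a fork.

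\paragraph{Layered Systems.}
The completeness proof needs only the following property. There is a nested family of partitions of the histories, each view belongs to one class of one partition, and each class has boundedly many views.

\begin{definition}\label{def:layered}
A system is \emph{layered with $d\ge1$ levels} if there are
\begin{itemize}
\item equivalence relations ${\approx_1}\subseteq\dots\subseteq{\approx_d}$ that relate only histories of equal length and are closed under taking prefixes of equal length, and
\item a finite set $M$ and, for each $p$, a map $\addr_p$ from histories to $\{1,\dots,d\}\times M$,
\end{itemize}
such that for all processes $p$ and all compatible histories $h,h'$, with $\addr_p(h)=(j,i)$,
\begin{equation}\label{eq:layered}
\view_p(h)=\view_p(h')\quad\Longleftrightarrow\quad \addr_p(h')=(j,i)\ \text{ and }\ h\approx_j h' .
\end{equation}
\end{definition}

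\begin{proposition}\label{prop:ordered}
A weakly ordered architecture with $d$ levels is layered with $d$ levels.
\end{proposition}
\begin{proof}
Let $h,h'$ be compatible histories with the same view for $p$, and let $P'=\{q\mid p\sqsupseteq q\}$. Consider a variable $v\in I_q\setminus I_p$ with $q\in P'$. It is not an environment input, and its writer belongs to $P'$, because otherwise some route ending in $v$ would avoid $I_p$. Hence, if all processes in $P'$ have the same views after $t$ letters of $h$ and $h'$, they produce the same outputs and therefore read the same values in the next letter. By induction, they have the same views of $h$ and $h'$.

Number the levels $1,\dots,d$, starting with the best informed. Let $h\approx_jh'$ if all processes of the levels $j,\dots,d$ have the same views of $h$ and $h'$. Let $\addr_p$ be constantly $(j,0)$, where $j$ is the level of $p$. Then \eqref{eq:layered} holds.
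\end{proof}

\section{Branching Counterexamples}

The game $\game_k(\varphi)$ is played by \emph{Implementer} and \emph{Refuter} on $k$ \emph{slots}. Slot $i$ holds a history $h_i$, which is initially empty. Each round has two steps.
\begin{enumerate}
\item Implementer chooses an output $o_i\in\Omega$ for each slot. Whenever $\view_p(h_i)=\view_p(h_{i'})$, the $p$-components of $o_i$ and $o_{i'}$ must agree.
\item Refuter chooses for each slot $i$ a source slot $\src(i)$ and a move $e_i\in\Sigma$. The new content of slot $i$ is $h_{\src(i)}\cdot(o_{\src(i)},e_i)$.
\end{enumerate}
A path \emph{survives} if each of its prefixes appears in some slot during the play. At most $k$ paths survive, since $k+1$ distinct paths have distinct prefixes of some length. Refuter wins if some surviving path violates $\varphi$.

\begin{definition}
A \emph{branching counterexample of width $k$} is a winning strategy of Refuter in $\game_k(\varphi)$. It is \emph{parallel} if it always chooses $\src(i)=i$. It is \emph{fixed} if, in addition, its moves do not depend on the outputs.
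\end{definition}

Every implementation yields a strategy of Implementer. Conversely, Implementer's answers in a single play assign one output to each view that occurs, so they extend to an implementation. Fixed counterexamples are therefore the finite counterexamples of~\cite{FT15}. Parallel counterexamples are the $k$-counterexample strategies of~\cite{FHLST18}, specialized to distributed realizability.

\begin{proposition}[Soundness]\label{prop:sound}
In every system, a formula with a branching counterexample is unrealizable.
\end{proposition}
\begin{proof}
If an implementation satisfies $\varphi$, Implementer answers according to it. All surviving paths are then paths of this implementation, so Implementer wins.
\end{proof}

We now make the example from the introduction precise.

\begin{proposition}\label{prop:parallel}
Consider the weakly ordered architecture with an environment input $x$ and a single process that reads nothing and writes $y$. The formula
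\[
\F\G y\ \land\ \neg\big(\neg x\U(x\land\X\G y)\big)
\]
has a branching counterexample of width $2$, but no parallel counterexample of any width.
\end{proposition}
\begin{proof}
In each round, $y$ has the same value in all slots. Refuter always extends slot~1 by $\neg x$. In the first round, and in each round with output $\neg y$, Refuter fills slot~2 with the history of slot~1 extended by $x$. In the other rounds, slot~2 is its own source. If $\neg y$ occurs infinitely often, the path of slot~1 violates the first conjunct. Otherwise the last copy survives and violates the second.

Against a parallel strategy of width $k$, Implementer outputs $\neg y$ exactly in the rounds that directly follow a round in which some slot received its first $x$. There are at most $k$ such rounds, so both conjuncts hold on all $k$ paths.
\end{proof}

\section{Computing Branching Counterexamples}

The histories in the slots grow without bound, but only finitely much information about them matters.

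\begin{proposition}\label{prop:game}
In every system, $\game_k(\varphi)$ reduces to a parity game with $2^{O((k|Q|)^2)}$ positions and $O(k|Q|)$ priorities. Hence either Implementer has a winning strategy or there is a finite-state branching counterexample of width $k$. Which case holds can be decided in time $2^{O((k|Q|)^3)}$.
\end{proposition}
\begin{proof}
We record the states $z(h_i)$ and, for each $p$, which slots have the same view. This determines Implementer's legal moves. The record can be updated from the moves of a round, because two slots have the same new view if, and only if, their sources had the same view and the new observations agree.

By K\"onig's lemma, a path survives if, and only if, there are slots $i_0,i_1,\dots$ such that $i_t$ holds its prefix of length $t$ after $t$ rounds and is the source of $i_{t+1}$ in the next round. A B\"uchi automaton with $k|Q|$ states, reading one round per letter, can guess such a sequence together with an accepting run of $\mathcal B$. It accepts exactly the plays that Refuter wins. We determinize it by (A2), take the product with the record, and apply (A3).
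\end{proof}

Trying $k=1,2,\dots$ thus gives a sound procedure for detecting unrealizability in any system. It needs no knowledge of levels. We show next that, in layered systems, it succeeds on every unrealizable formula.

\section{Completeness}

\begin{theorem}[Completeness]\label{thm:complete}
Fix a layered system with $d$ levels, for example a weakly ordered architecture with $d$ levels. For every LTL formula $\varphi$, exactly one of the following holds.
\begin{enumerate}
\item Some finite-state implementation satisfies $\varphi$.
\item There is a finite-state branching counterexample to $\varphi$ of width $\exp_d(O(|\varphi|))$.
\end{enumerate}
\end{theorem}

We will turn a winning strategy of Implementer into an implementation. In each round, we extend the current histories in all possible ways and keep only a few representatives, which the discarded histories imitate from then on. The danger is that a violation of liveness is discarded infinitely often, so that it occurs in the implementation but on no surviving path. We begin with the rule for choosing representatives that prevents this.

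\paragraph{Comparing Pasts.}
Let $u=u_1\dots u_t$ be a word over the priorities $\{0,\dots,c\}$. Let $J_i(u)$ be the set of indices $s$ such that $u_s=i$ and no later letter of $u$ is smaller than $i$. We define
\[
\val_i(u)=\begin{cases}\sum_{s\in J_i(u)}2^{-s}&\text{if $i$ is even,}\\ -|J_i(u)|&\text{if $i$ is odd,}\end{cases}
\]
and compare the vectors $\val(u)=(\val_0(u),\dots,\val_c(u))$ lexicographically.

\begin{lemma}\label{lem:order}
Let $a_1a_2\dots$ be accepting, and let $u^0,u^1,\dots$ be words with $|u^t|=t$ and $\val(u^{t+1})\ge\val(u^ta_{t+1})$ for all $t$. If every finite prefix of an infinite word $w$ is a prefix of infinitely many $u^t$, then $w$ is accepting.
\end{lemma}
\begin{proof}
Let $m$ be the least priority that occurs infinitely often in $a_1a_2\dots$; it is even. Appending a letter larger than $m$ to a word leaves $\val_0,\dots,\val_m$ unchanged. Appending $m$ leaves $\val_0,\dots,\val_{m-1}$ unchanged and increases $\val_m$. The vector $(\val_0(u^t),\dots,\val_m(u^t))$ is therefore eventually nondecreasing, and it increases infinitely often.

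Let $i\le m$ be the least index for which $\val_i(u^t)$ is not eventually constant. This sequence is eventually nondecreasing and increases infinitely often. For odd $i$ its values would be nonpositive integers, so $i$ is even. The sequence thus converges strictly from below to some $\xi\in(0,1]$.

Write $\xi=\sum_{s\in J}2^{-s}$ with $J$ infinite. For each $N$ and all large $t$, the value $\val_i(u^t)$ lies strictly between $\sum_{s\in J,\,s\le N}2^{-s}$ and $\xi$, so $J_i(u^t)$ and $J$ agree on $\{1,\dots,N\}$. It follows that $w$ has the letter $i$ at every index in $J$, and no smaller letter after $\min J$.
\end{proof}

\paragraph{Foldings.}
We will obtain the implementation from the following structure. A \emph{folding} is a set of \emph{points} with an initial point $x_0$ and an equivalence relation $\sim_p$ for each process. Each point $x$ has labels $z_x\in Z$, $q_x\in Q$, and $o_x\in\Omega$. It has a successor $\nxt(x,e,q)$ for every $e\in\Sigma$ and $q\in\Delta(q_x,(o_x,e))$. We require:
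\begin{enumerate}
\item[(F1)] The point $x_0$ has the labels $z_0$ and $q_0$, and $\nxt(x,e,q)$ has the labels $\delta(z_x,o_x,e)$ and $q$.
\item[(F2)] If $x\sim_px'$, then $o_x$ and $o_{x'}$ have the same $p$-component.
\item[(F3)] If $x\sim_px'$ and $\obs_p(z_x,o_x,e)=\obs_p(z_{x'},o_{x'},e')$, then $\nxt(x,e,q)\sim_p\nxt(x',e',q')$ whenever both are defined.
\item[(F4)] No infinite sequence of successors starting in $x_0$ has infinitely many labels in $F$.
\end{enumerate}
A folding is \emph{tree-shaped of width $k$} if its points are partitioned into \emph{bags} of size at most $k$ that form a rooted tree, where $x_0$ lies in the root, each $\sim_p$ relates only points of the same bag, and the successors of a point lie in children of its bag.

\begin{lemma}\label{lem:folding}
If there is a tree-shaped folding of finite width, then some finite-state implementation satisfies $\varphi$.
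\end{lemma}
\begin{proof}
Let $k$ be the width. After deleting the subtrees that no successor enters, each bag has at most $k|\Sigma||Q|$ children. Number the points and the children of each bag. Label each bag with the labels of its points, its relations $\sim_p$, and its successor table. These labels come from a finite alphabet. Conditions (F1)--(F3) are local, and (F4) is expressible in monadic second-order logic. By (A4), there is such a tree with finitely many distinct subtrees. Identifying bags with equal subtrees gives a finite folding: (F1)--(F3) are preserved, and every sequence of successors from $x_0$ lifts to the tree.

The machine for $p$ has the $\sim_p$-classes of the finite folding as states and starts in the class of $x_0$. In the class of $x$ it outputs the $p$-component of $o_x$. On the observation $\obs_p(z_x,o_x,e)$ it moves to the class of $\nxt(x,e,q)$. This is well defined by (F2) and (F3). The remaining transitions are arbitrary.

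Suppose that $\mathcal B$ has an accepting run $q_0q_1\dots$ on a path $(o_0,e_0)(o_1,e_1)\dots$ of this implementation. Put $x_{t+1}=\nxt(x_t,e_t,q_{t+1})$. By induction, after $t$ letters every machine is in the class of $x_t$, and the labels of $x_t$ are the current system state, $q_t$, and $o_t$. This contradicts (F4).
\end{proof}

\paragraph{Types.}
We define finite sets $\types_0,\dots,\types_{d-1}$ of \emph{types}. Each type has a priority, and a sequence of types is accepting if its sequence of priorities is. A sequence $G_1G_2\dots$ of binary relations on $\types_j$ is \emph{live} if there is an accepting sequence $\tau_0\tau_1\dots$ with $(\tau_{t-1},\tau_t)\in G_t$ for all $t\ge1$.

Let $\types_0=Z\times Q\times(\{1,\dots,d\}\times M)^P$. Such a type has priority $0$ if its $Q$-component lies in $F$, and priority $1$ otherwise. For $1\le j<d$, let $\mathcal D_j$ be a deterministic parity automaton that accepts the live sequences of relations on $\types_{j-1}$. A type in $\types_j$ consists of a state of $\mathcal D_j$ and a subset of $\types_{j-1}$. Its priority is that of the state.

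Let $N=|\types_{j-1}|$. A B\"uchi automaton with $O(N^2)$ states recognizes the live sequences. It guesses $\tau_0\tau_1\dots$, an even priority that recurs, and a time after which no smaller priority occurs. By (A2), we may take $|\types_j|\le2^{O(N^3)}$. Since $|\types_0|=2^{O(|\varphi|)}$, we get
\begin{equation}\label{eq:width}
k:=|\types_0|\cdot|\types_1|\cdots|\types_{d-1}|=\exp_d(O(|\varphi|)).
\end{equation}

\paragraph{Choosing Representatives.}
Assume that Implementer has a winning strategy $\sigma$ in $\game_k(\varphi)$ for this $k$. An \emph{item} is a history together with a run of $\mathcal B$ on it. For each $t$ we construct a finite set $C_t$ of items whose histories have length $t$ and are pairwise compatible.

The \emph{$0$-nodes} of $C_t$ are its single items. For $1\le j\le d$, its \emph{$j$-nodes} are the classes into which $\approx_j$ divides it. Nodes of different levels count as different, even if they contain the same items. The \emph{children} of a $j$-node are the $(j-1)$-nodes it contains. Each $j$-node $X$ with $j<d$ will get a type $\tp(X)\in\types_j$ and a word $\word(X)$ of $t$ priorities. Some nodes will be declared \emph{kept}. Each $d$-node $X$ will get a play of $t$ rounds that is consistent with $\sigma$, such that
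\begin{equation}\label{eq:inv}
\text{after the play of $X$, the slots hold exactly the histories of the kept items of $X$.}
\end{equation}

The set $C_0$ consists of the empty history with the run $q_0$. All its nodes are kept, and all words and the play are empty. The item has the type $(z_0,q_0,(\addr_p(\epsilon))_p)$. For $1\le j<d$, the type of the $j$-node consists of the initial state of $\mathcal D_j$ and the set containing the type of its only child. We pass from $t$ to $t+1$ in four steps.

\emph{1. Extend.} The history $h$ of a kept item of $C_t$ belongs to exactly one $d$-node. Let $o(h)$ be the output that $\sigma$ chooses for $h$ after the play of this node. Let $C_{t+1}$ consist of all extensions of kept items by a letter $(o(h),e)$ with $e\in\Sigma$ and by a transition of $\mathcal B$ on this letter. If two kept items have the same view for $p$, then they lie in the same $d$-node by \eqref{eq:layered}, so $\sigma$ gives them the same output of $p$. Hence the histories in $C_{t+1}$ are pairwise compatible.

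Since $\approx_j$ is closed under prefixes, the items of a $j$-node $X$ of $C_{t+1}$ extend items of a single $j$-node of $C_t$, the \emph{predecessor} $X^-$. The predecessor contains a kept item and is therefore kept (see Step~3). If $Y$ is a child of $X$, then $Y^-$ is a child of $X^-$.

\emph{2. Classify.} We assign types bottom-up. An item with history $h$ and last state $q$ has the type $(z(h),q,(\addr_p(h))_p)$. For a $j$-node $X$ with $1\le j\le d$, let
\[
G(X)=\{(\tp(Y^-),\tp(Y))\mid Y\text{ is a child of }X\}.
\]
If $j<d$, then $\tp(X)$ consists of the state that $\mathcal D_j$ reaches from the state of $X^-$ on the letter $G(X)$, and of the set of types of the children of $X$. For every node $X$ of level less than $d$, $\word(X)$ is $\word(X^-)$ followed by the priority of $\tp(X)$.

\emph{3. Select.} We choose the kept nodes top-down. All $d$-nodes are kept. For each kept node and each type that occurs among its children, we keep one child $Y$ of this type for which $\val(\word(Y))$ is maximal. No other nodes are kept.

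\emph{4. Continue the plays.} Each $d$-node $X$ of $C_{t+1}$ has at least one kept item and, by \eqref{eq:width}, at most $k$. All of them extend kept items of $X^-$ by the outputs that $\sigma$ chose. Refuter can therefore continue the play of $X^-$ by one round so that \eqref{eq:inv} holds for $X$, filling spare slots with duplicates.

This completes the construction. We map every node to a kept node of the same level and the same $C_t$, again top-down. For a $d$-node, $\pi(X)=X$. For a child $Y$ of $X$, let $\pi(Y)$ be the kept child of $\pi(X)$ that has the type of $Y$. It exists because $X$ and $\pi(X)$ are equal or have the same type, and a type records the types of the children. Thus $\pi$ preserves types and the child relation.

We now define a folding. Its points are the kept items of all $C_t$. Its bags are the sets of kept items of the $d$-nodes, arranged in a tree by the predecessor relation. An item with history $h$ and last state $q$ has the labels $z(h)$, $q$, and $o(h)$. Two points are related by $\sim_p$ if they have the same view for $p$. Finally, $\nxt(x,e,q)=\pi(y)$, where $y$ is the extension of $x$ by the letter $(o_x,e)$ and the state $q$.

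\begin{lemma}\label{lem:local}
This structure is tree-shaped of width $k$ and satisfies (F1)--(F3).
\end{lemma}
\begin{proof}
The shape and (F2) were established in Steps~1 and~4. Condition (F1) holds because $\pi$ preserves types. In the situation of (F3), the extensions $y$ and $y'$ of $x$ and $x'$ have the same view for $p$. By \eqref{eq:layered}, they have the same address $(j,i)$ for $p$ and lie in the same $j$-node $Y$. The items $\pi(y)$ and $\pi(y')$ also have the address $(j,i)$, because it is part of the type, and both lie in $\pi(Y)$. By \eqref{eq:layered} again, they have the same view for $p$.
\end{proof}

\paragraph{Preserving Liveness.}
It remains to prove (F4). A \emph{$j$-thread} is a sequence $X_0,X_1,\dots$ in which $X_t$ is a kept $j$-node of $C_t$ and $X_{t+1}^-=X_t$. For $j\ge1$, we call the thread live if $G(X_1)G(X_2)\dots$ is live. We first move a violation of (F4) up to level $d$, and then back down to a surviving path.

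\begin{lemma}\label{lem:up}
If (F4) fails, then there is a live $d$-thread.
\end{lemma}
\begin{proof}
Let $x_0,x_1,\dots$ violate (F4), where $x_{t+1}=\pi(y_{t+1})$ and $y_{t+1}$ extends $x_t$. Let $X^j_t$ and $Y^j_t$ be the $j$-nodes that contain $x_t$ and $y_t$. Then $(Y^j_{t+1})^-=X^j_t$ and $\pi(Y^j_{t+1})=X^j_{t+1}$.

The types of $X^0_0,X^0_1,\dots$ form an accepting sequence. Let $1\le j\le d$, and suppose that the types of $X^{j-1}_0,X^{j-1}_1,\dots$ do. The child $Y^{j-1}_{t+1}$ of $Y^j_{t+1}$ shows that
\[
\big(\tp(X^{j-1}_t),\tp(X^{j-1}_{t+1})\big)\in G(Y^j_{t+1}).
\]
So $G(Y^j_1)G(Y^j_2)\dots$ is live. If $j<d$, then $X^j_{t+1}$ has the same state as $Y^j_{t+1}$, namely the one reached from the state of $X^j_t$ on $G(Y^j_{t+1})$. The states of $X^j_0,X^j_1,\dots$ thus form the run of $\mathcal D_j$ on a live sequence. Their types are accepting, and the induction continues. For $j=d$ we have $Y^d_t=X^d_t$, so $X^d_0,X^d_1,\dots$ is a live thread.
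\end{proof}

\begin{lemma}\label{lem:down}
Let $X_0,X_1,\dots$ be a live $j$-thread, where $1\le j\le d$. There is a $(j-1)$-thread $W_0,W_1,\dots$ with an accepting sequence of types such that each $W_t$ is a child of $X_t$.
\end{lemma}
\begin{proof}
Let $\tau_0\tau_1\dots$ be an accepting sequence with $(\tau_t,\tau_{t+1})\in G(X_{t+1})$, and let $a_t$ be the priority of $\tau_t$. Let $U_t$ be the unique kept child of $X_t$ of type $\tau_t$. The pair $(\tau_t,\tau_{t+1})$ comes from a child $Y$ of $X_{t+1}$ of type $\tau_{t+1}$. Its predecessor is a kept child of $X_t$ of type $\tau_t$, so $Y^-=U_t$. By the choice in Step~3,
\[
\val(\word(U_{t+1}))\ \ge\ \val(\word(Y))\ =\ \val(\word(U_t)\,a_{t+1}).
\]

Under the predecessor relation, the kept children of the nodes $X_t$ form a finitely branching tree. By K\"onig's lemma, it has a branch $W_0,W_1,\dots$ in which every $W_t$ is an iterated predecessor of infinitely many $U_s$. For these $s$, $\word(W_t)$ is a prefix of $\word(U_s)$. Since $\word(W_t)$ lists the priorities of $W_1,\dots,W_t$, Lemma~\ref{lem:order} shows that the types along the branch are accepting.
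\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:complete}]
The two cases exclude each other by Proposition~\ref{prop:sound}. Let $k$ be as in \eqref{eq:width}, and suppose that there is no finite-state branching counterexample of width $k$. By Proposition~\ref{prop:game}, Implementer has a winning strategy $\sigma$, and the construction above applies. By Lemmas~\ref{lem:folding} and~\ref{lem:local}, it suffices to prove (F4).

If (F4) fails, Lemma~\ref{lem:up} gives a live $d$-thread $X_0,X_1,\dots$. For $1\le j<d$, the states along a $j$-thread form the run of $\mathcal D_j$ on its relations, so a $j$-thread with accepting types is live. We can therefore apply Lemma~\ref{lem:down} $d$ times. We obtain a $0$-thread of kept items of $X_0,X_1,\dots$ with accepting types. Each of these items extends the previous one, so together they define a path with an accepting run of $\mathcal B$.

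The plays of $X_0,X_1,\dots$ extend each other and define an infinite play that is consistent with $\sigma$. By \eqref{eq:inv}, the path survives in this play. It violates $\varphi$, which contradicts the choice of $\sigma$.
\end{proof}

The completeness theorem of~\cite{FT15} follows as a special case. We obtain it for all layered systems, with a bound that the next section shows to be optimal.

\begin{corollary}\label{cor:safety}
In a layered system with $d$ levels, every safety formula $\varphi$ that no finite-state implementation satisfies has a fixed counterexample with $\exp_{d+2}(O(|\varphi|))$ paths.
\end{corollary}
\begin{proof}
The bad prefixes of $\varphi$ are recognized by a deterministic automaton with $\exp_2(O(|\varphi|))$ states. To construct it, delete the states with empty language from a B\"uchi automaton for $\varphi$, apply the subset construction, and accept in the empty set.

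By Theorem~\ref{thm:complete}, Refuter has a positional winning strategy in the parity game of Proposition~\ref{prop:game} for some $k=\exp_d(O(|\varphi|))$. A \emph{configuration} consists of a position of this game and the states of the bad-prefix automaton on the $k$ slots. The number $D$ of configurations is $\exp_{d+1}(O(|\varphi|))$. Suppose that a play of this strategy lasts $D$ rounds without a bad prefix in any slot. Then a configuration repeats, and Implementer can repeat the corresponding answers forever. No surviving path has a bad prefix, so Refuter loses, a contradiction.

Hence every implementation produces a bad prefix on some sequence of $D$ environment moves. Extending each word of $\Sigma^D$ arbitrarily gives a fixed counterexample with $|\Sigma|^D$ paths.
\end{proof}

\begin{remark}
Some restriction on the system is necessary. Both finite-state implementations and branching counterexamples can be searched for effectively. If every formula has one or the other, finite-state realizability is therefore decidable. This is false in the presence of an information fork between processes with outputs~\cite{PR90,FS05}.
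\end{remark}

\section{The Number of Paths}

We show that the bounds of Theorem~\ref{thm:complete} and Corollary~\ref{cor:safety} are optimal up to the constant factor at the top of the tower.

\begin{theorem}\label{thm:lower}
For every $d\ge1$ there is a weakly ordered architecture with $d$ levels that has, for every $\ell\ge2$, unrealizable safety formulas $\psi_\ell$ and $\chi_\ell$ of size $O(\ell)$ such that
\begin{enumerate}
\item[(a)] every branching counterexample to $\psi_\ell$ has width at least $\exp_d(\ell-1)$, and
\item[(b)] every parallel counterexample to $\chi_\ell$, and hence every fixed one, has width at least $\exp_{d+2}(\ell-1)$.
\end{enumerate}
\end{theorem}

The architecture has the processes $p_1,\dots,p_d$ and the environment inputs $x,r_0,s_0,\dots,s_{d-1}$. For $j<d$, process $p_j$ reads $x,s_j,\dots,s_{d-1}$. Process $p_d$ reads nothing. The outputs are introduced below, and their number does not depend on $\ell$. We write $v(t)$ for the value of $v$ at position $t$, and let $s_d$ stand for \emph{true}.

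We will force $p_j$ to act as a timer that is started by $s_j$ and rings on an output $r_j$. Let $S_j$ and $R_j$ be the first positions at which $s_j$ and $r_j$ hold, or $\infty$ if there is none. The delays of the timers are given by
\[
T_0=2^\ell-1,\qquad T_j=T_{j-1}\cdot2^{T_{j-1}},\qquad\text{so that}\quad T_j\ge\exp_{j+1}(\ell-1).
\]

\paragraph{The Clock.}
Choose a primitive polynomial $\xi^\ell+\sum_{i\in J}\xi^i$ of degree $\ell$ over the two-element field. The formula $\Theta_0$ requires an output $c$ of $p_d$ to start with $10^{\ell-1}$ and to satisfy $c(t+\ell)=\bigoplus_{i\in J}c(t+i)$ for all $t$. In this maximal-period sequence, the windows of length $\ell$ at positions $t$ and $t'$ agree if, and only if, $t\equiv t'\pmod{T_0}$~\cite{LN97}. Let the formula $\tick$ state that the current window is $10^{\ell-1}$. It holds exactly at the multiples of $T_0$.

\paragraph{Probes.}
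The formula $\first(v,\alpha)=\neg v\U(v\land\alpha)$ states that $v$ occurs and that $\alpha$ holds at its first occurrence. Let $\mathit{dist}$ be the conjunction of
\begin{gather*}
\bigwedge_{i<\ell}\ \bigvee_{\gamma\in\{c,\neg c\}}\big(\first(s_0,\X^i\gamma)\land\first(r_0,\X^i\gamma)\big)\quad\text{and}\\
(\neg s_0\land\neg r_0)\U\Big(s_0\land\big((\neg\tick\land\neg r_0)\U(\tick\land\neg r_0\land\X(\neg\tick\U r_0))\big)\Big).
\end{gather*}
The first part states that the windows at $S_0$ and $R_0$ agree. The second states that the interval $[S_0,R_0)$ contains exactly one tick. Under $\Theta_0$, the formula $\mathit{dist}$ thus means $R_0=S_0+T_0<\infty$.

For $0\le j<d$, let $V_j$ consist of $x$ and the outputs of $p_{j+1},\dots,p_d$. For Boolean formulas $\alpha,\beta$ over $V_j$, define
\[
\probe_j(\alpha,\beta)=\first(s_j,\alpha)\land\first(r_j,\beta),
\]
with the additional conjunct $\mathit{dist}$ if $j=0$. A path is \emph{$j$-correct} if it satisfies $\Theta_0$ and $R_i=S_i+T_i$ for $1\le i\le j$. A path \emph{shows the pattern} if, for some $t$, $\alpha$ holds at $t$ and $\beta$ holds at $t+T_j$.

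\begin{lemma}\label{lem:probe}
A $j$-correct path that satisfies $\probe_j(\alpha,\beta)$ shows the pattern. Conversely, if all paths of an implementation are $j$-correct and one of them shows the pattern, then one of them satisfies $\probe_j(\alpha,\beta)$.
\end{lemma}
\begin{proof}
For the first claim, take $t=S_j$. For the second, change the input so that $s_j$ holds exactly at $t$ and, if $j=0$, so that $r_0$ holds exactly at $t+T_0$. The processes $p_{j+1},\dots,p_d$ do not read these variables, so the values of $V_j$ do not change. The new path has $S_j=t$ and $R_j=t+T_j$.
\end{proof}

Once $j$-correctness is enforced, we can thus impose any Boolean condition on the values of $V_j$ at $t$ and $t+T_j$, for all $t$. We do so by negating one probe for each forbidden pair of valuations. The resulting formula has size $O(\ell)$. It holds on every $j$-correct path that meets the condition, and it forces an implementation to meet the condition on all paths.

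\paragraph{Timers.}
Let $1\le j\le d$ and $T=T_{j-1}$. Besides $r_j$, process $p_j$ has its own outputs $a,a',m,b,g$. The formula $\Theta_j$ is the conjunction of $\Theta_{j-1}$, of $\neg a\land\neg m\land\neg g$, and of the following conditions for all $t\ge0$:
\begin{align*}
&a(t+1)\leftrightarrow(a(t)\lor s_j(t)),\\
&a'(t)\to a'(t+1), && a'(t+T)\leftrightarrow a(t),\\
&\neg a'(t+1)\to\big(m(t+1)\leftrightarrow(a(t+1)\land\neg a(t))\big), && a(t)\to\big(m(t+T)\leftrightarrow m(t)\big),\\
&\neg a'(t)\to\neg b(t), && a(t)\to\big(b(t+T)\leftrightarrow(b(t)\oplus g(t))\big),\\
&g(t+1)\leftrightarrow\big(m(t+1)\lor(g(t)\land b(t))\big),\\
&r_j(t)\leftrightarrow\big(g(t)\land b(t)\land m(t+1)\big).
\end{align*}
The left column is expressed with $\G$ and $\X$, and the right column with $\probe_{j-1}$.

These conditions have a unique solution, which we call the \emph{intended} values. If $S_j=\infty$, all six outputs are always false. Otherwise, $a$ holds exactly after position $S_j$, and $a'$ holds exactly after position $S_j+T$. The output $m$ marks the first positions of consecutive blocks of length $T$, starting at $S_j+1$. In block number $i=0,1,\dots$, the output $b$ spells $i\bmod2^T$ with the least significant bit first, and $g$ is the carry. The output $r_j$ first holds at the end of block $2^T-1$, so $R_j=S_j+T_j$.

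By induction and Lemma~\ref{lem:probe}, an implementation that satisfies $\Theta_j$ gives the clock and the timers $1,\dots,j$ their intended values on all paths. Conversely, every path with these values satisfies $\Theta_j$. Process $p_j$ can produce its intended values from its view, because they are false up to position $S_j$ and depend only on $t-S_j$ afterwards.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The formulas below have size $O(\ell)$. Their negations can be built from literals with $\land$, $\lor$, $\X$, and $\U$, so they are safety formulas. In the strategies we describe, Implementer gives the clock and the timers their intended values.

(a) Let $d\ge2$ and $T=T_{d-2}$. Process $p_d$ gets outputs $y,v_0,v_1,v_2$, and $p_{d-1}$ gets an output $u$. The formula $\psi_\ell$ is the conjunction of $\Theta_{d-2}$ and the following requirements, where shifts by $T$ are expressed with $\probe_{d-2}$.
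\begin{itemize}
\item $\neg v_0\land\X\G v_0$ holds, and $v_i(t)\to v_i(t+1)$ and $v_i(t+T)\leftrightarrow v_{i-1}(t)$ hold for $i=1,2$ and all $t$. Thus $v_i$ holds exactly after position $iT$.
\item $\neg\big(\neg(u\land v_1)\U v_2\big)$ holds. Thus $u(t+T)$ holds for some $t\in\{1,\dots,T\}$.
\item For all $t$, $u(t+T)$ implies $x(t)\ne y(t+T)$.
\end{itemize}
In an implementation, $y$ does not depend on the input. The input with $x(t)=y(t+T)$ for all $t$ then contradicts the last two requirements. So $\psi_\ell$ is unrealizable.

Now let $k<2^T$. After position $T$ has been played, Implementer picks a word $w\in\{0,1\}^T$ that differs from $x(1)\dots x(T)$ in every slot. All later contents of the slots extend the present ones, so they also differ from $w$. Implementer outputs $y(t+T)=w_t$ for $1\le t\le T$ and gives each $v_i$ the value described above. In each slot, it outputs $u$ only at position $t+T$, where $t\ge1$ is least with $x(t)\ne w_t$. This is legal because $p_{d-1}$ reads $x$. All surviving paths satisfy $\psi_\ell$. A branching counterexample therefore has width at least $2^{T_{d-2}}\ge\exp_d(\ell-1)$.

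For $d=1$, take $\psi_\ell=\bigvee_{i<\ell}(\X^ix\oplus\X^{\ell+i}y)$. It is unrealizable for the same reason. Against fewer than $2^\ell$ slots, Implementer waits $\ell$ rounds and then outputs a word of length $\ell$ that is the input of no slot.

(b) Let $y$ be an output of $p_d$, and let $\chi_\ell=\Theta_d\land\neg\big((x\leftrightarrow\X y)\U r_d\big)$. Since $S_d=0$, the intended values give $R_d=T_d$. The second conjunct then requires $x(t)\ne y(t+1)$ for some $t<T_d$. As $y$ does not depend on the input, $\chi_\ell$ is unrealizable.

Consider a parallel strategy of width $k<2^{T_d}$. After seeing $x(t)$ in all slots, Implementer considers those slots in which $x(s)=y(s+1)$ holds for all $s<t$. It chooses $y(t+1)$ so that it agrees with $x(t)$ in at most half of them. After $T_d$ such choices no slot remains, so all $k$ paths satisfy $\chi_\ell$. A parallel counterexample therefore has width at least $2^{T_d}\ge\exp_{d+2}(\ell-1)$.
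\end{proof}

\section{Fault-tolerant Systems}

The completeness theorem of~\cite{FT15} concerns architectures without faults. We describe three settings with faults to which Theorem~\ref{thm:complete} applies, in each case for arbitrary LTL requirements.

\paragraph{Fault Scenarios in LTL.}
In~\cite{FT15}, fault tolerance is specified by a formula $\bigwedge_i(\varphi_{\mathit{path}_i}\to\varphi_i)$. The LTL formula $\varphi_{\mathit{path}_i}$ relates the values written to the links to the values read from them in scenario $i$. This covers stuck-at, fail-stop, omission, and Byzantine faults of various durations. Let $\mathcal A^*$ be the architecture that retains the links that are reliable in all scenarios. It treats the receiving ends of all other links, and any fault signals, as environment inputs. Fault-tolerant realizability is then the realizability of the above formula in $\mathcal A^*$. In general this is not a safety formula, even if all $\varphi_i$ are. Theorem~\ref{thm:complete} applies whenever $\mathcal A^*$ is weakly ordered.

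\paragraph{One Byzantine Link.}
Layered systems also arise when $\mathcal A^*$ has an information fork. Let a process $p_0$ read the environment input $x$ and send its output over separate links to $p_1,\dots,p_n$, where $n\ge2$. Each of these processes reads $x$ and its own link. The environment may alter the values on one link of its choice, and the system state records which link this is.

Let $h\approx_2h'$ if the histories agree on $x$, and let $h\approx_1h'$ if all processes have the same views. Let $\addr_p(h)=(1,0)$ if $p$ has received an altered value in $h$, and $\addr_p(h)=(2,0)$ otherwise. In compatible histories that agree on $x$, process $p_0$ sends the same values. Equal views thus have equal addresses. A view with address $(2,0)$ determines, and is determined by, the values of $x$. A view with address $(1,0)$ determines all other views, because all other links are then correct. So \eqref{eq:layered} holds with $d=2$, and width $\exp_2(O(|\varphi|))$ suffices.

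\paragraph{Disclosure with Bounded Delay.}
Suppose that every process learns each environment move, including faults and corrupted values, within $\lambda$ steps. Precisely, assume that compatible histories with the same view for some process agree on all environment moves but the last $\lambda$. The communication structure and the faults are otherwise arbitrary.

Let $h\approx_1h'$ if the histories have equal length and agree on all environment moves but the last $\lambda$. Let $\addr_p(h)$ consist of the level $1$ and the last $\lambda$ observations of $p$. Compatible histories coincide for as long as their environment moves do. So \eqref{eq:layered} holds with $d=1$, and width $2^{O(|\varphi|)}$ suffices.

\section{Conclusion}

Allowing a counterexample to react to the outputs and to copy its paths extends the completeness theorem for weakly ordered architectures from safety to all of LTL. Reacting alone is not enough. The required number of paths is $d$-fold exponential for $d$ levels of information, and this is optimal in the worst case. Even for safety formulas, copying saves two exponentials. Layering is a sufficient condition for completeness in the presence of faults. We leave open which systems with faults admit branching counterexamples for all unrealizable specifications.

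\end{document}
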